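\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A Sharp Growth Condition and Optimal Gains for\\
Output-to-State Stability of Reaction-Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $x_t=\Delta x+f(x)$ on the unit cube of $\R^n$, with
Dirichlet boundary conditions, the $L^2$ norm on the state, and the $L^1$
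norm as output. For odd reaction terms that are smoothly regularly varying
of index $1<p<1+4/n$, we show that output-to-state stability (OSS) holds if
and only if
\[
\int^\infty\Bigl(\frac{s\log s}{f(s)}\Bigr)^{n/2}\,ds=\infty .
\]
Thus OSS persists beyond the scaling-critical growth $s^{1+2/n}$, up to and
including $(s\log s)^{1+2/n}$. When the integral converges, we exhibit a
solution that blows up with bounded output. For the critical power with
logarithmic corrections we find the asymptotically optimal gain. For the
cubic equation on an interval it satisfies
$\log\gamma(r)\sim(3r^2/256)^{1/3}$. The main tool is a logarithmic gradient
estimate with a sharp constant, which needs no sign or symmetry condition
on the solution.
\end{abstract}

\section{Introduction}

Detectability asks whether a measurement contains enough information to
bound the state of a system. The question is especially pressing for
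systems that can escape to infinity in finite time, since a sensor may fail
to register the escape.

\textbf{Output-to-state stability.}
A nonlinear version of detectability is output-to-state stability (OSS), due
to Sontag and Wang \cite{SW}. It bounds the state by a decaying transient
plus a function of the past output, called the gain. For ordinary
differential equations (ODEs), OSS has a Lyapunov characterization
\cite{SW,KSW}. Chen, Mironchenko and Wirth obtained such characterizations
for linear \cite{CMWlin} and nonlinear \cite{CMW} infinite-dimensional
systems.

The nonlinear theory is applied in \cite[Section~7]{CMW} to a
reaction-diffusion equation on an interval, with the $L^2$ norm on the state
and the $L^1$ norm as output. OSS is proved there for reaction terms with
$sf(z,s)\le Cs^2$, using the Lyapunov function $\frac12\|x\|_{L^2}^2$. This
condition excludes superlinear sources and blow-up. We ask how fast the
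source may grow before OSS is lost, and how large the gain has to be.

\textbf{Critical norms.}
For $f(s)=|s|^{p-1}s$, the $L^q$ norm with $q=n(p-1)/2$ is invariant under
the scaling of the equation. The $L^1$ output is therefore critical at
$p=1+2/n$. Below this exponent an $L^1$ bound prevents blow-up, and above it
there are solutions that blow up with bounded $L^1$ norm; see \cite{FM} and
\cite[Section~16]{QS}. For each solution that blows up at the ODE rate, the
critical norm tends to infinity \cite{MS}; see also \cite{MTZ}. For
$q\in\{1,2\}$, lower bounds with a single logarithm can be obtained by
elementary arguments \cite[Propositions~16.3 and 16.3a]{QS}. Quantitative
bounds in the Sobolev supercritical range are given in \cite{BMT}.

Blow-up profiles for pure powers were classified in \cite{HV,V}, and refined
uniform estimates near the blow-up time were proved in \cite{MZ98}. For
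powers with logarithmic corrections the blow-up rate was found in
\cite{HZ}. For a large class of regularly varying terms, Chabi and Souplet
\cite{CS} determined the profile of positive radially decreasing solutions.
These results describe individual solutions near a singularity. An OSS
estimate has to hold for all solutions at all times, with a gain that is
independent of the initial state.

\textbf{Contribution.}
We work on a cube in any dimension, with odd reaction terms that are
smoothly regularly varying of index $1<p<1+4/n$ (Assumption~\ref{ass}).
Theorem~\ref{thm:criterion} shows that \emph{the system is OSS if and only if}
\begin{equation}\label{eq:test}
\int^\infty\Bigl(\frac{s\log s}{f(s)}\Bigr)^{n/2}ds=\infty .
\end{equation}
For example, $x_t=x_{zz}+x^3\log^\lambda(\mathrm e+|x|)$ on $(0,1)$ is OSS
exactly for $\lambda\le3$. For $f(s)\sim s^{1+2/n}(\log s)^\lambda$,
Theorem~\ref{thm:gain} gives matching upper and lower bounds for the gain.
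In the example, the optimal gain satisfies
\[
\log\gamma(r)\sim\Bigl(\frac{3r^2}{256}\Bigr)^{1/3}\quad(\lambda=0),
\qquad
\log\log\gamma(r)\sim\frac{r}{2\sqrt6}\quad(\lambda=3).
\]
We also determine when the quadratic function of \cite{CMW} is an OSS
Lyapunov function, and we show that the vanishing output vanishing state
(VOVS) property holds in the whole class. Figure~\ref{fig} summarizes these
results.

\begin{figure}[ht]
\[
\begin{array}{ccc}
\frac12\|x\|_{L^2}^2\text{ is an OSS Lyapunov function}
&\overset{\text{Prop.~\ref{prop:quadratic}}}{\Longleftrightarrow}
&f(s)=o(s^{1+2/n})\\[2pt]
\Downarrow&&\\
\text{OSS}
&\overset{\text{Thm.~\ref{thm:criterion}}}{\Longleftrightarrow}
&\text{condition \eqref{eq:test}}\\[2pt]
\Downarrow&&\\
\text{VOVS}
&\overset{\text{Prop.~\ref{prop:vovs}}}{\Longleftrightarrow}
&\text{no further condition}
\end{array}
\]
\caption{Results under Assumption~\ref{ass}. Both vertical implications are
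strict.}
\label{fig}
\end{figure}

The main step is the estimate
\[
|\nabla x|^2\le\frac{1+\eps}{p(p-1)}\,\frac{xf(x)}{\log(|x|/K)}
\qquad\text{where }|x|>K,
\]
in which $K$ depends only polynomially on an upper bound for the energy
(Theorem~\ref{thm:gradient}). It forces every high peak to be wide enough to
be seen by the output. A dissipation inequality then bounds the energy by a
power of the output, up to a transient. Conversely, we exhibit a solution
whose peak is asymptotically as narrow as the estimate allows.

\textbf{Organization.}
Section~\ref{sec:setting} describes the system. Sections~\ref{sec:energy}
and~\ref{sec:gradient} contain the energy and gradient estimates, and
Section~\ref{sec:example} contains the extremal solution. The main theorems
are proved in Section~\ref{sec:main}. Section~\ref{sec:vovs} treats VOVS and
quadratic Lyapunov functions, and Section~\ref{sec:discussion} discusses the
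results. The Appendix contains two quoted theorems and a short-time estimate.

\textbf{Notation.}
The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ of
comparison functions are as in \cite{CMW}. We write $\|\cdot\|$ and
$\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$,
$\nabla^2$ for the Hessian with the Frobenius norm, and $\omega_n$ for the
volume of the unit ball. The relation $g_1\sim g_2$ means $g_1/g_2\to1$.
Unless stated otherwise, $c,C,\nu$ are positive constants that depend only
on $n$ and $f$. They may change from line to line unless they carry a
numerical index.

\section{Problem setting}\label{sec:setting}

Let $n\ge1$ and $\Omega=(0,1)^n$. We consider the system $\Sigma$ given by
\begin{equation}\label{eq:sys}
x_t=\Delta x+f(x)\ \text{ in }\Omega,\qquad x=0\ \text{ on }\partial\Omega,
\qquad y(t)=h(x(t)):=\int_\Omega|x(z,t)|\,dz .
\end{equation}
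The state space is $X=H^2(\Omega)\cap H^1_0(\Omega)\cap C(\overline\Omega)$
with the norm $\|\cdot\|$. For $n=1$, these are the state space and the
output of \cite[Section~7]{CMW}. A diffusion coefficient $a>0$ can be removed
by rescaling time, which replaces $f$ by $f/a$ and leaves the gains
unchanged. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $f\in C^1(\R)$ is odd, and it is positive and $C^\infty$ on
some interval $[s_0,\infty)$, $s_0>1$. There is $p\in(1,1+4/n)$ such that
\[
\lim_{s\to\infty}\frac{s^kf^{(k)}(s)}{f(s)}=p(p-1)\cdots(p-k+1),
\qquad k=1,2,3 .
\]
\end{assumption}

Examples are $f(s)=\lambda_0s+|s|^{p-1}s\log^\lambda(\mathrm e+|s|)$ with
$\lambda_0,\lambda\in\R$.

We extend all states to $\R^n$ by odd reflection in the faces of $\Omega$.
Since $f$ is odd, \eqref{eq:sys} becomes a periodic Cauchy problem. By
standard theory \cite{QS}, every $x_0\in X$ gives a unique maximal solution
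$x(t)\in X$, $0\le t<t_m$, which is continuous in
$H^1_0\cap C(\overline\Omega)$. For $t>0$ the solution is classical, its
gradient lies locally in the parabolic Sobolev space $W^{2,1}_k$ for all
$k<\infty$, and it is smooth where $|x|>s_0$. If $t_m<\infty$, then
$\|x(t)\|_\infty\to\infty$. In particular, $\Sigma$ is a dynamical system in
the sense of \cite{CMW}.

\begin{definition}[\cite{CMW}]
Put $M(t):=\max_{[0,t]}y$. The system is \emph{OSS} with \emph{gain}
$\gamma\in\mathcal K$ if, for some $\beta\in\mathcal{KL}$,
\begin{equation}\label{eq:oss}
\|x(t)\|\le\beta(\|x_0\|,t)+\gamma(M(t)),\qquad x_0\in X,\quad 0\le t<t_m .
\end{equation}
It has the \emph{VOVS property} if $y(t)\to0$ as $t\to t_m$ implies
$\|x(t)\|\to0$. It has the \emph{boundedness-implies-continuation (BIC)
property} if $\sup_{t<t_m}\|x(t)\|<\infty$ implies $t_m=\infty$.
\end{definition}

\begin{definition}[\cite{CMW}]
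Let $V:X\to[0,\infty)$ be continuous along trajectories and lie between two
$\mathcal K_\infty$ functions of $\|x\|$. Let $\dot V$ be its upper right Dini
derivative along $\Sigma$. Then $V$ is a \emph{coercive OSS Lyapunov function
in implication form} if $\dot V(x)\le-\alpha(\|x\|)$ whenever
$\|x\|\ge\chi(h(x))$, for some $\chi\in\mathcal K_\infty$ and some continuous
positive definite $\alpha$. It is \emph{in dissipation form} if
$\dot V(x)\le-\alpha(\|x\|)+\sigma(h(x))$ for some
$\alpha,\sigma\in\mathcal K_\infty$. The second form implies the first.
\end{definition}

The restriction $p<1+4/n$ gives the BIC property, see Lemma~\ref{lem:local}.
We fix $\bar p\in(p,1+4/n)$ and set
\[
b:=\frac1{p-1},\qquad m:=\frac p{p-1},\qquad
G(s):=\int_s^\infty\frac{d\sigma}{f(\sigma)}\quad(s\ge s_0),\qquad
\psi:=G^{-1}.
\]
Thus $t\mapsto\psi(T-t)$ is the solution of $\dot x=f(x)$ that blows up at
time $T$. Let $F$ be the primitive of $f$ with $\min F=1$. By l'H\^opital's
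rule, $sf(s)/F(s)\to p+1$ and $G(s)f(s)/s\to b$ as $s\to\infty$. Hence, as
$\tau\to0$,
\[
b(\tau):=\frac{\tau f(\psi(\tau))}{\psi(\tau)}
=-\frac{d\log\psi}{d\log\tau}\to b,\qquad \tau f'(\psi(\tau))\to m .
\]
Choose $\tau_*\in(0,1)$ so small that $b/2\le b(\tau)\le2b$ and
$0<\tau f'(\psi(\tau))\le2m$ on $(0,4\tau_*]$. We will decrease $\tau_*$
finitely many times.

Since $sf'/f\to p$ and $sf''/f'\to p-1$, the rescaled terms
$f_\tau(w):=\tau f(\psi(\tau)w)/\psi(\tau)$, $\tau\le\tau_*$, satisfy
\begin{equation}\label{eq:ftau}
|f_\tau'(w)|\le C(1+|w|^{\bar p-1}),\qquad
f_\tau(w)\to b|w|^{p-1}w\ \text{ locally uniformly as }\tau\to0 .
\end{equation}
Moreover, $\tau F(\psi(\tau))\ge c\psi(\tau)^2$, and $F(s)/s^{(p+3)/2}$
increases for large $s$. So for every $\eps>0$,
\begin{equation}\label{eq:absorb}
s^2\le\eps\tau F(s)+C_\eps\psi(\tau)^2,\qquad s\in\R,\quad\tau\le\tau_* .
\end{equation}
The extremal peak will turn out to have radius $\ell(s)$ at height $s$, and
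mass $\Psi(A)$ if its top is at height $A$, to leading order. Here
\begin{equation}\label{eq:Psi}
\ell(s):=\Bigl(\frac{4m\,s\log s}{f(s)}\Bigr)^{1/2},\qquad
\Psi(A):=\omega_n\int_{s_0}^{\max\{A,s_0\}}\ell(s)^n\,ds .
\end{equation}
Condition \eqref{eq:test} says that $\Psi$ is unbounded.

\section{Energy estimates}\label{sec:energy}

Define
\[
E(x):=\int_\Omega\Bigl(\frac12|\nabla x|^2-F(x)\Bigr),\qquad
N(x):=\int_\Omega\bigl(|\nabla x|^2+F(x)\bigr)\ge\max\{1,E(x)\}.
\]
Along solutions, $\frac d{dt}E=-\|x_t\|^2$, and
\begin{equation}\label{eq:L2}
\frac d{dt}\|x\|^2=-4E+2\int_\Omega(xf(x)-2F(x))
\ge-4E-C+c\int_\Omega F(x),\qquad
\int_\Omega F(x)\ge c\|x\|^{\frac{p+3}2}.
\end{equation}

We begin with a quantitative form of the weighted Pohozaev argument of Giga
and Kohn \cite{GK85}. Write
$\av{g}:=(4\pi)^{-n/2}\int_{\R^n}g(\xi)\mathrm e^{-|\xi|^2/4}d\xi$.

\begin{lemma}\label{lem:poho}
Let $\tau\le\tau_*$, let $U\in C^2(\R^n)$ be periodic, and put
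$D:=\Delta U-\frac12\xi\cdot\nabla U-bU+\tau f(U)$. Then
\[
W:=\av{(1+|\xi|^2)\bigl(|\nabla U|^2+U^2+\tau F(U)\bigr)}
\le C\av{D^2}+C\psi(\tau)^2 .
\]
\end{lemma}

\begin{proof}
We use the identities
\[
\av{g\,(\Delta U-\tfrac12\xi\cdot\nabla U)}=-\av{\nabla g\cdot\nabla U},
\qquad \av{\xi\cdot\nabla g}=\av{(\tfrac12|\xi|^2-n)g}.
\]
Since $1<p<1+4/n$, we can choose
$\frac12-\frac1n<\theta_1<\frac1{p+1}<\theta_2<\frac12$. With
$\chi:=\frac12\theta_2|\xi|^2-n\theta_1$,
\begin{align*}
-\av{(\xi\cdot\nabla U)D}&=\av{|\nabla U|^2}
+\av{(\tfrac12|\xi|^2-n)\bigl(\tfrac12|\nabla U|^2+\tfrac b2U^2-\tau F(U)\bigr)},\\
\av{\chi UD}&\ge\av{\chi\bigl(\tau Uf(U)-|\nabla U|^2\bigr)}
-C\av{(1+|\xi|^2)U^2}.
\end{align*}
In the sum, the coefficient of $|\nabla U|^2$ is
$1-\frac n2+n\theta_1+\frac12(\frac12-\theta_2)|\xi|^2\ge c(1+|\xi|^2)$. The
reaction terms add up to
\[
n\tau(F-\theta_1Uf)+\tfrac12\tau|\xi|^2(\theta_2Uf-F)
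\ge\tau(1+|\xi|^2)(cF-C).
\]
By \eqref{eq:absorb}, we obtain
$cW\le\av{(\chi U-\xi\cdot\nabla U)D}+C\psi(\tau)^2$. The second identity
with $g=|\xi|^2U^2$, together with Young's inequality, gives
$\av{|\xi|^4U^2}\le CW$. Hence $\av{(\chi U-\xi\cdot\nabla U)^2}\le CW$, and
the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The first consequence is a dissipation inequality for the energy.

\begin{proposition}\label{prop:diss}
If $p\le1+2/n$, there are $C_2,\nu_2>0$ such that every solution satisfies
\[
\frac d{dt}E(x(t))\le-E(x(t))+C_2(1+y(t))^{\nu_2},\qquad 0<t<t_m .
\]
\end{proposition}

\begin{proof}
Fix $t>0$ and write $x=x(t)$, $y=y(t)$, $N=N(x)$ and $g=\Delta x+f(x)$. It
suffices to show $N\le\|g\|^2+C(1+y)^\nu$. We may assume that $\|g\|^2\le N$.

\textbf{Step 1.} We show that $N$ cannot concentrate, by an argument of
hole-filling type \cite{Wid}. For $z_0\in\R^n$ and $\tau\le\tau_*$, let
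\[
I(\tau):=\int_{\R^n}\bigl(|\nabla x|^2+F(x)\bigr)\,
\mathrm e^{-|z-z_0|^2/(4\tau)}\,dz .
\]
Apply Lemma~\ref{lem:poho} to $U(\xi)=x(z_0+\sqrt\tau\xi)$, for which
$D=\tau g-\frac12\xi\cdot\nabla U-bU$. After absorbing $\av{U^2}$ by
\eqref{eq:absorb}, we get
\[
\av{|\nabla U|^2+\tau F(U)}
\le C\av{|\xi|^2|\nabla U|^2}+C\tau^2\av{g^2}+C\psi(\tau)^2 .
\]
Since $\psi(\tau)\le C\tau^{-2b}$, this implies
$\alpha I\le\tau I'+C\tau N+C\tau^{-\nu}$ for a constant $\alpha\in(0,1)$.
Integrating $(\tau^{-\alpha}I)'$ from $\tau$ to $\tau_*$ and using
$I(\tau_*)\le CN$, we find
\[
I(\tau)\le C\tau^\alpha N+C\tau^{-\nu}.
\]

\textbf{Step 2.} Divide $\Omega$ into cubes $\Omega_j$ of side $1/k$, where
$k=\lceil N^\theta\tau_*^{-1/2}\rceil$ and $0<\theta<1/(8n)$ is a small
constant. Let $N_j$ and $y_j$ be the contributions of $\Omega_j$ to $N$ and
$y$. Step~1 with $\tau=k^{-2}$ gives $N_j\le CN^{1-2\alpha\theta}$ if
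$\theta$ is small enough.

For small $\eta\in(0,1)$, put $q=2+\frac2n+\eta$, $\eta'=\frac{n\eta}{n+2}$
and $q'=q-2-2\eta'\ge\frac1n$. The Gagliardo--Nirenberg inequality on
$\Omega_j$ gives
\[
\int_{\Omega_j}|x|^q\le CN_j^{1+\eta'}y_j^{q'}+Ck^{n(q-1)}y_j^q .
\]
By H\"older's inequality, $\sum_jN_j^{1-1/n}y_j^{1/n}\le N^{1-1/n}y^{1/n}$.
Therefore
\[
\int_\Omega|x|^q\le CN^{(1-2\alpha\theta)(\eta'+\frac1n)+1-\frac1n}\,y^{q'}
+CN^{1/2}y^q\le C(1+y)^qN^{1-c},
\]
provided that $\eta$ is small enough. Since $q>p+1$, we have
$F(s)+|sf(s)|+s^2\le C(1+|s|^q)$. The identity
$\|\nabla x\|^2=\int_\Omega x(f(x)-g)$ now yields
$N\le\frac12\|g\|^2+C(1+y)^qN^{1-c}$. As $\|g\|^2\le N$, the claim follows.
\end{proof}

The remaining estimates concern a solution and a time $T$ such that
\begin{equation}\label{eq:H}
1/R<T<t_m,\qquad E\bigl(x(T-1/R)\bigr)\le R .
\end{equation}
Since $E$ is nonincreasing, \eqref{eq:H} remains true when $R$ is increased.
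The next lemma uses the weighted energy of \cite{GK85,GK87}. It is essential
that the constant $C_1$ does not depend on $R$.

\begin{lemma}\label{lem:rate}
There are $C_1>0$ and $\nu_1\ge2$ such that, for all sufficiently large $R$,
condition \eqref{eq:H} implies
\[
\|x(T'-\tau)\|_\infty\le C_1\psi(\tau)\qquad\text{for }
T-\tfrac1{2R}\le T'\le T,\quad 0<\tau\le R^{-\nu_1}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} On $[T-1/R,T]$ we have $E\le R$. By \eqref{eq:L2}, once
$\|x\|^{(p+3)/2}$ exceeds a suitable multiple of $R$, it continues to do so,
and $\frac d{dt}\|x\|^2\ge c\|x\|^{(p+3)/2}$. The remaining lifetime is then
at most $C\|x\|^{-(p-1)/2}$. As $T<t_m$, it follows that $\|x\|\le CR^\nu$ on
$[T-\frac1R,T-\frac3{4R}]$. Integrating \eqref{eq:L2} over this interval, and
using $N=2E+3\int F$, we find a time $t_1$ in it with $N(x(t_1))\le CR^\nu$.

\textbf{Step 2.} Fix $z_0$ and $T'$. For $\tau=\mathrm e^{-\sigma}\le T'-t_1$,
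let $U(\xi,\sigma)=x(z_0+\sqrt\tau\xi,T'-\tau)$. In the notation of
Lemma~\ref{lem:poho}, $D=U_\sigma-bU$. With $\psi=\psi(\tau)$, define
\[
\mathcal E(\sigma):=\psi^{-2}
\av{\tfrac12|\nabla U|^2+\tfrac b2U^2-\tau F(U)} .
\]
The derivative of the average is $-\av{DU_\sigma}+\tau\av F$, and
$-\av{DU}=2\psi^2\mathcal E+\tau\av{2F-Uf}$. Since $2b+1=b(p+1)$, we obtain
\[
\mathcal E'=-\psi^{-2}\av{D^2}+2(b-b(\tau))\mathcal E
+b\tau\psi^{-2}\av{(p+1)F(U)-Uf(U)} .
\]
Here $|\mathcal E|\le C\psi^{-2}W$, and $|(p+1)F-sf|\le\eps F+C_\eps$ for
every $\eps>0$. So if $\tau_*$ is small, Lemma~\ref{lem:poho} gives
\begin{equation}\label{eq:damped}
\mathcal E'\le-c\,\psi^{-2}\bigl(\av{D^2}+W\bigr)+C,
\qquad\text{and hence}\qquad \mathcal E'\le-c|\mathcal E|+C .
\end{equation}
The solution is regular at time $T'$, so $\mathcal E(\sigma)\to0$ as
$\sigma\to\infty$. This forces $\mathcal E\ge-C/c$, since below that level
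$\mathcal E$ would decrease forever. At
$\tau=T'-t_1\in[\frac1{4R},\frac1R]$, Step~1 gives $\mathcal E\le CR^\nu$.
By \eqref{eq:damped}, $|\mathcal E(\sigma)|\le C$ for all
$\sigma\ge\nu_1\log R-1$, with a suitable constant $\nu_1$.

\textbf{Step 3.} The function $w=U/\psi$ satisfies
\[
w_\sigma=\psi^{-1}\bigl(D+(b-b(\tau))U\bigr)
=\Delta w-\tfrac12\xi\cdot\nabla w-b(\tau)w+f_\tau(w).
\]
Let $\sigma\ge\nu_1\log R$. Integrating the first inequality in
\eqref{eq:damped}, we see that $w$ is bounded by $C$ in the space-time space
$H^1(\{|\xi|<1\}\times(\sigma-1,\sigma))$, and hence in $L^{2+4/n}$. By
\eqref{eq:ftau}, $f_\tau(w)/w$ is bounded in $L^k$ with
$k=(2+\frac4n)/(\bar p-1)>\frac{n+2}2$. Theorem~\ref{thm:LB} gives
$|w(0,\sigma)|\le C_1$.
\end{proof}

\section{A logarithmic gradient estimate}\label{sec:gradient}

We first show that a solution is nearly constant in space wherever it is
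large. For pure powers, this principle and its derivation from a Liouville
theorem are due to Merle and Zaag \cite{MZ00}. Step~2 below is a version of
the nondegeneracy result of \cite{GK89}.

\begin{lemma}\label{lem:flat}
For every $\delta>0$ there is $L_\delta$ with the following property.
Suppose that $0<\tau_0\le\tau_*$, $\tau_0<T'<t_m$, and
$\|x(T'-\tau)\|_\infty\le C_1\psi(\tau)$ for $0<\tau\le\tau_0$. If
$x(z_0,T')\ge L_\delta\psi(\tau_0)$, then
\[
|\nabla x|^2\le\delta\,xf(x)\quad\text{and}\quad
|\nabla^2x|\le\delta f(x)\qquad\text{at }(z_0,T').
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Take any sequence of solutions and data $(\tau_0,T')$ that
satisfy the bound on $\|x\|_\infty$, any points $z_0$, and any scales $\tau$
with $\tau/\tau_0\to0$. Consider
\begin{equation}\label{eq:rescale}
\tilde x(\xi,t)=x(z_0+\sqrt\tau\xi,\,T'+\tau t)/\psi(\tau).
\end{equation}
These functions solve $\tilde x_t=\Delta\tilde x+f_\tau(\tilde x)$. By
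\eqref{eq:ftau} and interior parabolic estimates, a subsequence converges in
$C^{2,1}_{\rm loc}(\R^n\times(-\infty,0))$ to a solution of
$w_t=\Delta w+b|w|^{p-1}w$ with $|w|\le C_1(-t)^{-b}$. By
Theorem~\ref{thm:MZ}, $w$ does not depend on $\xi$. Consequently, for every
$\eps_0>0$ there is $\theta\in(0,1)$, independent of the solution, such that
\begin{equation}\label{eq:small}
\sqrt\tau\,|\nabla x|+\tau|\Delta x|\le\eps_0\psi(\tau)
\quad\text{on }\R^n\times\{T'-\tau\},\qquad 0<\tau\le\theta\tau_0 .
\end{equation}
By the bounds on $b(\tau)$, we can fix $\eps_0$ so small that
\[
\psi(4\tau)+\eps_0\psi(\tau)<\psi(3\tau),\qquad
\eps_0\psi(\tau)<2\tau f(\psi(3\tau)),\qquad 0<\tau\le\tau_* .
\]

\textbf{Step 2.} Let $\bar\tau\in(0,\theta\tau_0]$ be the largest number such
that $|x(z_0,T'-\tau)|\le\psi(4\tau)$ for all $\tau\le\bar\tau$. Let $B$ be
the closed ball of radius $\sqrt{\bar\tau}$ about $z_0$. We claim that
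\[
|x(z,T'-\tau)|<\psi(3\tau),\qquad z\in B,\quad 0<\tau\le\bar\tau .
\]
For $\tau=\bar\tau$ this follows from \eqref{eq:small}. At a first time at
which $\pm x=\psi(3\tau)$, we would have $\pm x_t\ge3f(\psi(3\tau))$. Then
$\pm\Delta x\ge2f(\psi(3\tau))$, contrary to \eqref{eq:small}.

Now put $u=2(T'-t)+\eta\bar\tau(1-|z-z_0|^2/\bar\tau)^2$ with $0<\eta<1$. On
$B\times[T'-\bar\tau,T')$ we have $|\Delta u|+|\nabla u|^2/u\le C\eta$. Hence
\[
(\partial_t-\Delta)\psi(u)-f(\psi(u))
=f(\psi(u))\bigl(1+\Delta u-f'(\psi(u))|\nabla u|^2\bigr)\ge0
\]
for a small constant $\eta$. By the claim, $|x|\le\psi(u)$ on the parabolic
boundary. The comparison principle yields
\begin{equation}\label{eq:localbound}
|x|\le\psi(\eta\bar\tau/2)\le C\psi(\bar\tau)\qquad\text{for }
|z-z_0|\le\tfrac12\sqrt{\bar\tau},\quad T'-\bar\tau\le t\le T' .
\end{equation}

\textbf{Step 3.} If the lemma fails, there is a sequence of counterexamples
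with $x(z_0,T')/\psi(\tau_0)\to\infty$. By \eqref{eq:localbound},
$\bar\tau/\tau_0\to0$. In particular, eventually $\bar\tau<\theta\tau_0$, and
then $|x(z_0,T'-\bar\tau)|=\psi(4\bar\tau)$.

Use \eqref{eq:rescale} with $\tau=\bar\tau$. By \eqref{eq:localbound} and
interior estimates, the convergence in Step~1 also holds in
$C^{2,1}(\{|\xi|\le\frac14\}\times[-\frac12,0])$. The limit solves
$\dot w=b|w|^{p-1}w$ with $|w(-1)|=4^{-b}$, so $w(0)\ne0$. Thus
$|\nabla\tilde x|^2/(\tilde xf_{\bar\tau}(\tilde x))$ and
$|\nabla^2\tilde x|/f_{\bar\tau}(\tilde x)$ tend to zero at $(0,0)$. These
quotients equal $|\nabla x|^2/(xf(x))$ and $|\nabla^2x|/f(x)$ at $(z_0,T')$,
a contradiction.
\end{proof}

Where $x>s_0$, we use the variable $v=G(x)$. With $k(v):=f'(\psi(v))$, it
satisfies
\begin{equation}\label{eq:v}
v_t=\Delta v-k(v)|\nabla v|^2-1 .
\end{equation}
Put $m_0=vk$, $m_1=-v^2k'$ and $m_2=\frac12v^3k''$. We have $k'=-ff''$ and
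$k''=f(ff'''+f'f'')$, evaluated at $\psi(v)$. By Assumption~\ref{ass}, each
$m_i$ therefore tends to $m$ as $v\to0$. For a fixed unit vector $e$, let
$v_e$ be the directional derivative, and set
\[
\A:=v\,(\partial_t-\Delta+2k\nabla v\cdot\nabla),\qquad
P:=\frac{|\nabla v|^2}v,\qquad P_e:=\frac{v_e^2}v,\qquad
Z_e:=\frac{v_e\,\nabla v\cdot\nabla v_e}v .
\]
Differentiating \eqref{eq:v}, we obtain
\begin{align}
\A v&=v(m_0P-1),\qquad \A v_e=m_1Pv_e,\label{eq:A1}\\
\A v_{ee}&=-2m_0|\nabla v_e|^2+m_1Pv_{ee}+4m_1Z_e-2m_2PP_e,\label{eq:A2}\\
\A P_e&=P_e-2|\nabla v_e|^2+4Z_e+(2m_1-m_0-2)PP_e.\label{eq:A3}
\end{align}
For parameters $K>s_0$ and $\delta,\mu>0$, we use the increasing function
\begin{equation}\label{eq:phi}
\varphi(v):=\Bigl(\frac1{2\delta}+\mu\log\frac{G(K)}v\Bigr)^{-1}
\in(0,2\delta],\qquad 0<v\le G(K).
\end{equation}
It satisfies $v\varphi'=\mu\varphi^2$, and \eqref{eq:A1} gives
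\begin{equation}\label{eq:A4}
\A\varphi=-\mu\varphi^2+\mu\varphi^2P\,(m_0+1-2\mu\varphi).
\end{equation}

We can now prove the key estimate. As in the differential Harnack
inequalities of Li--Yau and Hamilton \cite{LY,Ham}, we apply the maximum
principle to a combination of first and second derivatives.

\begin{theorem}[Logarithmic gradient estimate]\label{thm:gradient}
There is $\nu_0>0$ such that for every $\eps>0$ there is $R_\eps$ with the
following property. If \eqref{eq:H} holds with $R\ge R_\eps$, and
$K:=R^{\nu_0}$, then at time $T$
\[
|\nabla x|^2\le\frac{1+\eps}{p(p-1)}\,\frac{xf(x)}{\log(|x|/K)}
\qquad\text{wherever }|x|>K .
\]
\end{theorem}

\begin{proof}
Since $f$ is odd, it suffices to consider positive values of $x$. Take
$\nu_0=2b\nu_1+1$, so that $K/\psi(R^{-\nu_1})\to\infty$ as $R\to\infty$. Let
\[
S:=\{(z,t)\in\overline\Omega\times[T-\tfrac1{2R},T]:x(z,t)\ge K\}.
\]
This compact set does not meet $\partial\Omega$. For large $R$ it does not
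meet the slice $t=T-\frac1{2R}$ either, by Lemma~\ref{lem:rate} with
$\tau=R^{-\nu_1}$. By Lemmas~\ref{lem:rate} and~\ref{lem:flat}, for every
$\delta>0$ and all sufficiently large $R$,
\begin{equation}\label{eq:delta}
P+|\nabla^2v|+\max_i|m_i-m|\le\delta\qquad\text{on }S .
\end{equation}
Fix $\eps\in(0,\frac18)$. Below, $o(1)$ refers to $\delta\to0$, uniformly
over all solutions. Take $\mu=2m-6\eps$ in \eqref{eq:phi}. We will show that,
for small $\delta$,
\begin{equation}\label{eq:hess}
Q_e:=v_{ee}-\eps P_e\ \le\ \Phi:=(1+4mP)\,\varphi(v)
\qquad\text{on $S$, for all unit vectors }e .
\end{equation}

\textbf{Step 1.} Suppose that \eqref{eq:hess} holds on one time slice of $S$.
We show that on this slice
\begin{equation}\label{eq:Pbound}
P\le\frac{2(1+4m\delta)}{1-2\eps}\,\varphi(v)\le4\varphi(v).
\end{equation}
At a point where $\nabla v\ne0$, let $e=\nabla v/|\nabla v|$. Move along the
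straight line in direction $-e$ until $v_e$ first vanishes. On the way $v$
decreases, so the segment stays in $S$, and such a zero exists because $S$ is
compact. On the segment,
\[
\partial_e(v^{-2\eps}v_e^2)=2v^{-2\eps}v_eQ_e
\le2(1+4m\delta)\,\varphi(v)\,v^{-2\eps}v_e .
\]
Integrating, and using that $\varphi$ is increasing, we obtain
\eqref{eq:Pbound}.

\textbf{Step 2.} Suppose that \eqref{eq:hess} fails. Where $x=K$, we have
$Q_e\le\delta<\Phi$. Hence there is a first time $t'$ at which $Q_e=\Phi$ for
some $e$ and some point $z'$, and there $x>K$. The bounds \eqref{eq:hess} and
\eqref{eq:Pbound} hold up to time $t'$, and $\A(Q_e-\Phi)\ge0$ at $(z',t')$.

By \eqref{eq:delta},
$|Z_e|\le\sqrt{PP_e}\,|\nabla v_e|\le\sqrt\delta\,(P_e+|\nabla v_e|^2)$.
For small $\delta$, \eqref{eq:A2} and \eqref{eq:A3} therefore give
\[
\A Q_e\le-(2m-4\eps)|\nabla v_e|^2+m_1PQ_e,\qquad
\A P\ge\tfrac12P-3|\nabla^2v|^2 .
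\]
In the first inequality, all errors of size $o(1)P_e$ are absorbed by the
term $-\eps P_e$. The second follows by summing \eqref{eq:A3} over an
orthonormal basis. Also $|\nabla v\cdot\nabla P|\le3\delta^2$. Using
\eqref{eq:A4}, we find
\begin{align*}
\A\Phi&=(1+4mP)\A\varphi+4m\varphi\,\A P
-8m\mu\varphi^2\,\nabla v\cdot\nabla P\\
&\ge-(\mu+o(1))\varphi^2+2m\varphi P-12m\varphi|\nabla^2v|^2 .
\end{align*}
At $(z',t')$ we have $|\nabla v_e|\ge Q_e\ge\varphi$ and
$m_1PQ_e\le2m\varphi P$. Thus
$0\le-(2\eps-o(1))\varphi^2+12m\varphi|\nabla^2v|^2$, and for small $\delta$
\begin{equation}\label{eq:bigHess}
|\nabla^2v|^2\ge\frac{\eps}{12m}\,\varphi(v)\qquad\text{at }(z',t').
\end{equation}

\textbf{Step 3.} We show that \eqref{eq:bigHess} cannot hold along a sequence
of solutions with $\delta\to0$. Put $v'=v(z',t')$. If $G(K)/v'$ is bounded
along a subsequence, then $\varphi(v')\sim2\delta$ there. This contradicts
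\eqref{eq:bigHess}, since $|\nabla^2v|^2\le\delta^2$.

So assume that $G(K)/v'\to\infty$, and let
$\tilde v(\xi,t)=v(z'+\sqrt{v'}\xi,t'+v't)/v'$ for $t\le0$. Within the
rescaled set $S$, \eqref{eq:v} and \eqref{eq:delta} give
$|\nabla\sqrt{\tilde v}|\le\sqrt\delta$ and $|\tilde v_t+1|\le C\delta$. For
$t\le 0$, this set can only be left through the level $\tilde v=G(K)/v'$.
Hence it eventually contains every compact subset of
$\R^n\times(-\infty,0]$, and $\tilde v\to1-t$ locally uniformly. Since
$v\varphi'/\varphi\le2\mu\delta$, we also have
$\varphi(v'\tilde v)/\varphi(v')\to1$.

Fix $i$ and let $w=\partial_i\tilde v/\sqrt{\varphi(v')}$. By
\eqref{eq:Pbound}, $|w|\le(2+o(1))\sqrt{1-t}$ on compact sets. By
\eqref{eq:A1},
\[
w_t-\Delta w+2m_0\frac{\nabla\tilde v}{\tilde v}\cdot\nabla w
=\frac{m_1P}{\tilde v}\,w ,
\]
and the lower-order coefficients tend to zero locally uniformly. By interior
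estimates, along a subsequence $w$ and $\nabla w$ converge locally uniformly
on $\R^n\times(-\infty,0]$. The limit solves the heat equation and is bounded
in modulus by $2\sqrt{1-t}$. Interior estimates on cylinders of radius
$\rho\to\infty$ bound its Hessian by $C/\rho$. So the limit is affine in
$\xi$ and, being bounded at each time, independent of $\xi$. Thus
$\nabla\partial_iv(z',t')/\sqrt{\varphi(v')}=\nabla w(0,0)\to0$ for every
$i$. This contradicts \eqref{eq:bigHess} and proves \eqref{eq:hess}.

\textbf{Step 4.} By \eqref{eq:Pbound}, where $x>K$ we have
\[
P\le\frac{1+4m\delta}{(1-2\eps)(m-3\eps)\log(G(K)/G(x))}.
\]
As $K\to\infty$, we have $f(x)^2G(x)\sim b\,xf(x)$ and
$\log(G(K)/G(x))\sim(p-1)\log(x/K)$, uniformly in $x>K$. Since
$|\nabla x|^2=f(x)^2G(x)P$ and $b/m=1/p$, the theorem follows after renaming
$\eps$.
\end{proof}

\begin{corollary}\label{cor:mass}
For every $\eps>0$ there is $L>1$ such that, whenever \eqref{eq:H} holds with
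$R\ge L$,
\[
\Psi\bigl(\|x(T)\|_\infty/L\bigr)\le(1+\eps)\,y(T)+\Psi(R^L).
\]
\end{corollary}

\begin{proof}
Let $A=\|x(T)\|_\infty=|x(z_0,T)|$ with $z_0\in\Omega$. Apply
Theorem~\ref{thm:gradient} with a small $\eps'$, and let $L'$ be large. For
$K^{L'}\le s\le A/L'$, the distance from $z_0$ to the set $\{|x(T)|\le s\}$ is
at least
\[
\int_s^A\Bigl(\frac{p(p-1)\log(\sigma/K)}{(1+\eps')\sigma f(\sigma)}\Bigr)^{1/2}d\sigma
\ge\Bigl(\frac{p(p-1)(1-1/L')\log s}{1+\eps'}\Bigr)^{1/2}
\int_s^{L's}\frac{d\sigma}{\sqrt{\sigma f(\sigma)}} .
\]
As $s\to\infty$, the last integral is asymptotic to
$2b\,(1-L'^{-(p-1)/2})\sqrt{s/f(s)}$, and $2b\sqrt{p(p-1)}=\sqrt{4m}$. So for
suitable $\eps'$, $L'$ and all large $R$, the distance is at least
$(1+\eps)^{-1/n}\ell(s)$. The corresponding open ball lies in $\Omega$,
because $x$ vanishes on $\partial\Omega$. Integrating the measure of
$\{|x(T)|>s\}$ over $s$ gives $(1+\eps)y(T)\ge\Psi(A/L')-\Psi(K^{L'})$. This
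is also true, trivially, if $A/L'<K^{L'}$. Now take $L$ large enough.
\end{proof}

\section{A blow-up solution with minimal output}\label{sec:example}

The next example complements Corollary~\ref{cor:mass}. The method goes back
to Friedman and McLeod \cite{FM}. Its logarithmic refinement for radial
solutions is due to \cite{GP,Sou,CS}. We adapt it to the cube.

\begin{proposition}\label{prop:example}
Let $x_0(z)=B\prod_{i=1}^n\sin(\pi z_i)$ with $B$ sufficiently large. Then
$t_m<\infty$, and for every $\eps>0$ there is $C_{\eps,B}$ such that
\[
y(t)\le(1+\eps)\,\Psi(\|x(t)\|_\infty)+C_{\eps,B},\qquad0\le t<t_m .
\]
\end{proposition}

\begin{proof}
We have $E(x_0)\to-\infty$ as $B\to\infty$. For large $B$, \eqref{eq:L2} thus
gives $\frac d{dt}\|x\|^2\ge c\|x\|^{(p+3)/2}$, and so $t_m<\infty$. Put
$\zeta_i=z_i-\frac12$. The solution is nonnegative in $\Omega$ and even in
each $\zeta_i$.

\textbf{Step 1.} Choose $C_3>0$ with $f(s)-sf'(s)\le C_3s$ for $s\ge0$, and
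let $d(t)=\mathrm e^{-(C_3+2)t}$. In the half cube $\{\zeta_i>0\}$, the
function $J_0=\partial_ix+d\zeta_ix$ satisfies
\[
(\partial_t-\Delta-f'(x)+2d)J_0
=\zeta_i\bigl[d\,(f(x)-xf'(x))+(d'+2d^2)x\bigr]\le0 .
\]
On the boundary of the half cube, $J_0=\partial_ix\le0$. At $t=0$ we have
$J_0\le0$, because $\pi\tan(\pi\zeta_i)\ge\zeta_i$. By the maximum principle,
\begin{equation}\label{eq:mono}
-\partial_ix\ge d(t_m)\,\zeta_i\,x\qquad\text{in }\Omega\cap\{\zeta_i\ge0\}.
\end{equation}

\textbf{Step 2.} Let $\eps'>0$ and $\mu=2m(1+\eps')$. Choose $K>\max\{B,s_0\}$
so large that $2m_0\le\mu$ and $m_1\ge m/2$ where $x\ge K$. With $\varphi$
from \eqref{eq:phi}, consider $J=\partial_iv-\zeta_i\varphi(v)$ on the part
of $\overline\Omega\times[0,t_m)$ where $x\ge K$ and $\zeta_i\ge0$. We have
$\A\zeta_i=2m_0\partial_iv$. Together with \eqref{eq:A1} and \eqref{eq:A4},
this gives
\begin{multline*}
\A J-(m_1P-2m_0\varphi+2\mu\varphi^2)J\\
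=\zeta_i\varphi\Bigl[(\mu-2m_0)\varphi+2\mu\varphi^2
+P\bigl(m_1-\mu\varphi(m_0+1-2\mu\varphi)\bigr)\Bigr].
\end{multline*}
For small $\delta$ the right-hand side is nonnegative, and \eqref{eq:mono}
gives $J\ge0$ where $x=K$. Moreover, $J=0$ where $\zeta_i=0$. The set under
consideration meets neither $\partial\Omega$ nor the slice $t=0$, and all
coefficients are bounded on it up to any time $T<t_m$. By the maximum
principle, $J\ge0$. Using the symmetries, we conclude that
$\zeta\cdot\nabla v\ge|\zeta|^2\varphi(v)$ where $x\ge K$.

\textbf{Step 3.} Suppose that $x(z,t)\ge s\ge K$ with $z\in\Omega$. By
\eqref{eq:mono}, $x\ge K$ on the segment from the center of $\Omega$ to $z$.
Integration along this segment yields
\[
|\zeta|^2\le2\int_0^{G(s)}\frac{dv}{\varphi(v)}
\sim2\mu\,G(s)\log\frac1{G(s)}\sim(1+\eps')\,\ell(s)^2
\qquad(s\to\infty).
\]
If $\eps'$ is small, the set $\{z\in\Omega:x(z,t)\ge s\}$ therefore has
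measure at most $(1+\eps)\omega_n\ell(s)^n$ for all large $s$, uniformly in
$t$. Integration over $s$ completes the proof.
\end{proof}

\section{OSS criterion and optimal gain}\label{sec:main}

\begin{theorem}[Growth criterion for OSS]\label{thm:criterion}
Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(i)] Condition \eqref{eq:test} holds.
\item[(ii)] $\Sigma$ is OSS.
\item[(iii)] $\Sigma$ has a coercive OSS Lyapunov function in implication form.
\item[(iv)] Every solution with $t_m<\infty$ satisfies $y(t)\to\infty$ as
$t\to t_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
For dynamical systems with the BIC property, (ii) and (iii) are equivalent by
\cite[Theorem~5.1]{CMW}. This property holds by Lemma~\ref{lem:local}.

If (i) fails, then $\Psi$ is bounded, and the solution of
Proposition~\ref{prop:example} has bounded output. By the BIC property,
$\|x(t)\|$ is unbounded. So both (ii) and (iv) fail.

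Assume (i) from now on. For a given solution, \eqref{eq:H} holds with one
value of $R$ for all $T$ near $t_m$. Thus (iv) follows from
Corollary~\ref{cor:mass}. It remains to prove (ii). The integrand in
\eqref{eq:test} is $s^{-(p-1)n/2+o(1)}$, so $p\le1+2/n$, and
Proposition~\ref{prop:diss} applies.

\textbf{Step 1.} We define the gain. Let $L_1$ be the constant of
Corollary~\ref{cor:mass} for $\eps=1$, and put
\[
R(r):=L_1+r+C_2(1+r)^{\nu_2}.
\]
Let $\Gamma(r)$ be the supremum of $\|x(T)\|_\infty$ over all solutions and
times such that
\begin{equation}\label{eq:admissible}
y(T)\le r\quad\text{and \eqref{eq:H} holds with }R=R(r).
\end{equation}
The function $\Gamma$ is nondecreasing. It is finite by
Corollary~\ref{cor:mass}, because $\Psi$ is unbounded. Define
$\gamma\in\mathcal K_\infty$ by
\begin{equation}\label{eq:gamma}
\gamma(r)^2:=r\Bigl(1+\int_r^{r+1}\Gamma(\sigma)\,d\sigma\Bigr).
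\end{equation}
Since $\|x\|^2\le h(x)\|x\|_\infty$, condition \eqref{eq:admissible} implies
$\|x(T)\|\le\gamma(r)$.

\textbf{Step 2.} Let $\|x_0\|\le\varrho$, and take $t_\varrho$ and
$E_\varrho$ from Lemma~\ref{lem:local}. For $T\le2t_\varrho$ we have
$\|x(T)\|\le2\varrho$. For $T\ge2t_\varrho$, condition \eqref{eq:admissible}
holds with $r=\max\{M(T),E_\varrho+1/t_\varrho\}$. Hence, at all times,
\begin{equation}\label{eq:transient}
\|x(T)\|\le\gamma(M(T))+2\varrho+\gamma(E_\varrho+1/t_\varrho).
\end{equation}
By Proposition~\ref{prop:diss},
\[
E(x(t))\le E_\varrho\,\mathrm e^{t_\varrho-t}+C_2(1+M(t))^{\nu_2},
\qquad t\ge t_\varrho .
\]
So for $T\ge T_\varrho:=t_\varrho+1+\log(1+E_\varrho)$, condition
\eqref{eq:admissible} holds with $r=M(T)$, and $\|x(T)\|\le\gamma(M(T))$.

\textbf{Step 3.} Let $g(\varrho)$ be the supremum of $\|x(t)\|-\gamma(M(t))$
over all $\|x_0\|\le\varrho$ and $t<t_m$. This function is nonnegative and
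nondecreasing, and it is finite by \eqref{eq:transient}. For $\varrho\le1$,
only times $t\le T_1$ matter. For small $\varrho$, \eqref{eq:local} gives
$\|x(t)\|\le\mathrm e^{CT_1}\varrho$ at these times. Thus $g(\varrho)\to0$ as
$\varrho\to0$, and $g\le\bar g$ for some $\bar g\in\mathcal K_\infty$.

Choose a continuous nondecreasing function $\bar T$ on $[0,\infty)$ with
$\bar T(\varrho)\ge T_{\lceil\varrho\rceil}$ for $\varrho>0$. Then
\eqref{eq:oss} holds with
$\beta(\varrho,t)=\bar g(\varrho)\,\mathrm e^{\bar T(\varrho)-t}$.
\end{proof}

\begin{theorem}[Optimal gain]\label{thm:gain}
Let Assumption~\ref{ass} hold, and let
$f(s)\sim a^{-1}s^{1+2/n}(\log s)^\lambda$ with $a>0$ and $\lambda\le1+2/n$.
Put
\[
\kappa:=1+\frac n2(1-\lambda)\ge0,\qquad
c_*:=\omega_n\bigl((2n+4)a\bigr)^{n/2}.
\]
Then $\Sigma$ is OSS with a gain that satisfies, as $r\to\infty$,
\begin{equation}\label{eq:optimal}
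\log\gamma(r)\sim\frac12\Bigl(\frac{\kappa r}{c_*}\Bigr)^{1/\kappa}
\quad\text{if }\kappa>0,\qquad
\log\log\gamma(r)\sim\frac r{c_*}\quad\text{if }\kappa=0 .
\end{equation}
For every gain, with any choice of $\beta$, the left-hand side in
\eqref{eq:optimal} is at least $1-o(1)$ times the right-hand side.
\end{theorem}

\begin{proof}
Here $4m=2n+4$. By \eqref{eq:Psi},
\begin{equation}\label{eq:Psiasym}
\Psi(A)\sim\frac{c_*}\kappa(\log A)^\kappa\quad(\kappa>0),\qquad
\Psi(A)\sim c_*\log\log A\quad(\kappa=0).
\end{equation}

\textbf{Step 1.} Consider the gain \eqref{eq:gamma}. Since $R(r)$ grows
polynomially, $\Psi(R(r)^L)=o(r)$ for every fixed $L$. For each $\eps>0$,
Corollary~\ref{cor:mass} thus provides $L$ such that
$\Psi(\Gamma(r)/L)\le(1+2\eps)r$ for large $r$. As
$\gamma(r)^2\le r(1+\Gamma(r+1))$, the upper bounds in \eqref{eq:optimal}
follow from \eqref{eq:Psiasym}.

\textbf{Step 2.} Let $\gamma$ be any gain, and take the solution of
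Proposition~\ref{prop:example}. For large $A$, let $t_A$ be the first time at
which $\|x\|_\infty=A$. Given $\eps>0$, we have $M(t_A)\le(1+\eps)\Psi(A)$
for all large $A$.

Condition \eqref{eq:H} holds at $t_A$ with $R$ independent of $A$. By
Theorem~\ref{thm:gradient}, $|\nabla x(t_A)|^2\le CAf(A)$ where $x\ge A/2$.
Hence $x(t_A)\ge A/2$ on a ball of radius $c\sqrt{A/f(A)}$, and
\[
\|x(t_A)\|^2\ge cA^2\bigl(A/f(A)\bigr)^{n/2}=A^{1+o(1)}.
\]
The transient in \eqref{eq:oss} is at most $\beta(\|x_0\|,0)$, which does not
depend on $A$. Therefore $\gamma((1+\eps)\Psi(A))\ge A^{1/2+o(1)}$. The
argument of $\gamma$ takes all large values, and $\eps$ is arbitrary. So
\eqref{eq:Psiasym} gives the lower bounds.
\end{proof}

\begin{remark}\label{rem:rate}
Let $f(s)=|s|^{2/n}s$. For a solution with $t_m<\infty$, comparison with the
ODE and Lemma~\ref{lem:rate} (with $T'=T\to t_m$) give
$\psi(t_m-t)\le\|x(t)\|_\infty\le C_1\psi(t_m-t)$ near $t_m$. By
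Corollary~\ref{cor:mass}, every such solution satisfies
\[
\liminf_{t\to t_m}\frac{y(t)}{|\log(t_m-t)|^{1+n/2}}
\ge\frac{2c_*}{n+2}\Bigl(\frac n2\Bigr)^{1+n/2},
\]
where $a=1$ in $c_*$. The solution of Proposition~\ref{prop:example} attains
equality.
\end{remark}

\section{The VOVS property and quadratic Lyapunov functions}\label{sec:vovs}

In \cite[Section~6]{CMW}, VOVS is separated from OSS by a system with trivial
dynamics on $\ell^2$. The next result shows that the two properties also
differ for \eqref{eq:sys}, namely whenever \eqref{eq:test} fails.

\begin{proposition}\label{prop:vovs}
Under Assumption~\ref{ass}, $\Sigma$ has the VOVS property.
\end{proposition}

\begin{proof}
Let $y(t)\to0$ as $t\to t_m$. Theorem~\ref{thm:gradient} applies with one
value of $K$ for all $T$ near $t_m$. If $\|x(T)\|_\infty\ge3K$, then
$|x(T)|\ge2K$ on a ball whose radius does not depend on $T$. Since
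$y(T)\to0$, we eventually have $\|x(T)\|_\infty<3K$. Hence
$\|x(T)\|^2\le3Ky(T)\to0$.
\end{proof}

\begin{proposition}\label{prop:quadratic}
Under Assumption~\ref{ass}, $V(x)=\frac12\|x\|^2$ is a coercive OSS Lyapunov
function, in either form, if and only if $f(s)=o(s^{1+2/n})$ as $s\to\infty$.
\end{proposition}

\begin{proof}
We have $\dot V(x)=-\|\nabla x\|^2+\int_\Omega xf(x)$.

($\Leftarrow$) For every $\eta>0$ there is $C_\eta$ with
$sf(s)\le\eta|s|^{2+2/n}+C_\eta|s|$. The Gagliardo--Nirenberg inequality gives
$\int_\Omega|x|^{2+2/n}\le C_4h(x)^{2/n}\|\nabla x\|^2$. Choosing
$\eta^{-1}=2C_4(1+h(x))^{2/n}$, we get
$\dot V(x)\le-\frac12\|\nabla x\|^2+\sigma(h(x))$ for some
$\sigma\in\mathcal K_\infty$. The Poincar\'e inequality yields the
dissipation form.

($\Rightarrow$) Suppose that $f(B_j)\ge cB_j^{1+2/n}$ for some
$B_j\to\infty$. Choose $0\le w\in C_c^\infty(\R^n)$ with
$\int w^{p+1}>\int|\nabla w|^2$, and a point $z_0\in\Omega$. Put
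$\rho_j=\sqrt{B_j/f(B_j)}$ and $x_j(z)=B_jw((z-z_0)/\rho_j)$, which lies in
$X$ for large $j$. Then $h(x_j)$ is bounded, and $\|x_j\|\to\infty$ because
$p<1+4/n$. However,
\[
\dot V(x_j)=B_j^2\rho_j^{n-2}
\Bigl(\int w^{p+1}-\int|\nabla w|^2+o(1)\Bigr)>0
\]
for large $j$. This excludes the implication form, and hence both forms.
\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

\textbf{Comparison with the Lyapunov approach.}
Consider $f(s)=s^3\log^\lambda(\mathrm e+|s|)$ on an interval. The quadratic
function of \cite{CMW} proves OSS exactly for $\lambda<0$. For
$0\le\lambda\le3$ the system is still OSS, and the converse theorem of
\cite{CMW} provides a different Lyapunov function. For $\lambda>3$ no coercive
OSS Lyapunov function exists, although the system has the BIC and VOVS
properties. We do not know an explicit Lyapunov function in the middle range.

\textbf{Relation to blow-up theory.}
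The radius $\ell(s)$ agrees with the profile of radially decreasing solutions
in \cite{CS}. For such solutions in a ball, the integral in \eqref{eq:test}
and the rate in Remark~\ref{rem:rate} can be read off from that profile. The
new point is that no solution has asymptotically narrower peaks, and that
this holds above a height which is polynomial in an energy bound. Together
with Proposition~\ref{prop:diss}, this uniformity yields OSS and the exact
constant in the gain.

\textbf{Scope of the assumptions.}
The cube and the oddness of $f$ allow us to remove the boundary by
reflection. We have not treated general domains, or the space-dependent
reaction terms admitted in \cite{CMW}. The regularity of $f$ at infinity
enters both the Liouville argument and the maximum principle, so we make no
claim for reaction terms that are only bounded by a function satisfying
\eqref{eq:test}.

\appendix
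\section*{Appendix}

\section{Two results on parabolic equations}

\begin{theorem}[Local boundedness, {\cite[Chapter~III, \S8]{LSU}}]\label{thm:LB}
Let $k>(n+2)/2$ and $\rho>0$. Let $w$ be a classical solution of
$w_t=\Delta w+g_1\cdot\nabla w+g_0w$ in
$Q=\{|\xi|<\rho\}\times(-\rho^2,0]$, and suppose that
$\|g_1\|_{L^\infty(Q)}+\|g_0\|_{L^k(Q)}+\|w\|_{L^2(Q)}\le\Lambda$. Then
$|w(0,0)|\le C(n,k,\rho,\Lambda)$.
\end{theorem}

The following is a special case of the Liouville theorem of Merle and Zaag.
It requires no sign condition.

\begin{theorem}[\cite{MZ00}]\label{thm:MZ}
Let $1<p<1+4/n$. Let $w$ be a classical solution of
$w_t=\Delta w+|w|^{p-1}w$ on $\R^n\times(-\infty,0)$ such that
$(-t)^{1/(p-1)}w$ is bounded. Then $w$ does not depend on the space variable.
\end{theorem}

A positive factor in front of $|w|^{p-1}w$ is removed by multiplying $w$ by a
constant.

\section{Short-time estimates}

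The following lemma is standard; compare \cite[Sections~15 and~16]{QS}.

\begin{lemma}\label{lem:local}
The system $\Sigma$ has the BIC property, and its solutions satisfy
\begin{equation}\label{eq:local}
\frac d{dt}\|x\|^2+\|\nabla x\|^2\le C(1+\|x\|^\nu)\|x\|^2 .
\end{equation}
For every $\varrho>0$ there are $t_\varrho,E_\varrho>0$ such that
$\|x_0\|\le\varrho$ implies $t_m>2t_\varrho$, $\|x(t)\|\le2\varrho$ for
$t\le2t_\varrho$, and $E(x(t))\le E_\varrho$ for $t_\varrho\le t<t_m$.
\end{lemma}

\begin{proof}
We have $|sf(s)|\le C(s^2+|s|^{\bar p+1})$. The Gagliardo--Nirenberg
inequality gives
$\int_\Omega|x|^{\bar p+1}\le C\|\nabla x\|^\theta\|x\|^{\bar p+1-\theta}$ with
$\theta=n(\bar p-1)/2<2$. Young's inequality yields \eqref{eq:local}.

Suppose that $t_m<\infty$ and $\|x\|$ is bounded. By \eqref{eq:local}, $x$
belongs to $L^\infty(0,t_m;L^2)\cap L^2(0,t_m;H^1_0)$, and hence to
$L^{2+4/n}(\Omega\times(0,t_m))$. Thus $f(x)/x\in L^k$ for some
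$k>(n+2)/2$. By Theorem~\ref{thm:LB}, $\|x(t)\|_\infty$ stays bounded as
$t\to t_m$, a contradiction. This proves the BIC property.

By \eqref{eq:local} and the BIC property, there is $t_\varrho$ such that
$t_m>2t_\varrho$ and $\|x\|\le2\varrho$ on $[0,2t_\varrho]$. Integrating
\eqref{eq:local}, we find a time in $(0,t_\varrho]$ at which $\|\nabla x\|$ is
bounded in terms of $\varrho$. Since $E\le\frac12\|\nabla x\|^2$ and $E$ is
nonincreasing, the last assertion follows.
\end{proof}

\end{document}
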